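# The Value of a Channel Switch for File Transfer in Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user in the opportunistic spectrum access (OSA) model can deliver a file sooner by changing channels during the transfer. We ask how much of this gain survives when only $s$ switches are allowed. For heterogeneous Bernoulli channels, we show that the worst-case relative increase in expected transfer time is exactly $1/(2^{s+1}-1)$. For i.i.d. multi-rate channels with arbitrary rate distributions, we show that it is $\Theta(1/(s+1))$, and that two positive rates per channel suffice to force this slower decay. Neither upper bound depends on the file size, the channel parameters or the number of channels. We then charge a fixed delay $d$ per switch. If the optimal transfer time without delay is $T$, the worst-case overhead is $d\log_2T+O(1)$ for Bernoulli channels and $\Theta(\sqrt{dT})$ for multi-rate channels as $T\to\infty$. Finally, we show that no fixed number of switches gives a bounded ratio over Markovian channels.

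**Index Terms:** Opportunistic spectrum access, file transfer problem, channel switching, unbounded knapsack, renewal decision problem

## 1 Introduction

Opportunistic spectrum access lets a *secondary user* (SU) borrow licensed channels while their owners are silent. In each slot the SU senses one channel and transmits if it is free. Hu, Doshi and Eun [1] observed that the channel with the largest throughput need not deliver a given file fastest. They characterized the *static optimal* policy, which keeps one channel, and the *dynamic optimal* policy, which selects the channel according to the remaining file size.

### 1.1 Motivation: Switches vs. Latency

These two policies are the endpoints of a range. One never retunes the radio, and the other treats retuning as free. Real switches cost time and energy, and in the simulations of [1, Section 6.4] a one-switch heuristic overtakes the dynamic optimal policy once switching delay is included.

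This raises the question studied here: *how close to the dynamic optimum can the SU get with $s$ switches?* The dynamic optimal policy may visit every channel, so it is not evident that any guarantee tending to optimality is independent of the number of channels. It is less evident still for multi-rate fading channels, which [1] leaves as future work. There, the next channel depends on the random amounts delivered so far, and transmissions cannot simply be regrouped by channel.

### 1.2 Related Works and Their Limitations

The performance ratios in [1, Corollaries 3.3 and 4.3] compare policies with the max-throughput policy and depend on the channel parameters. Switching costs have also been studied for long-run reward over two-state channels [2]. Neither work bounds the transfer time lost under a switch budget.

Over Bernoulli channels, file transfer is close to the unbounded covering knapsack problem, and few switches correspond to a sparse solution. Eisenbrand and Shmonin [3] obtained sparse exact solutions of integer programs by exchanging two subsets with equal sums. Their support bound grows with the coefficients. Kuhlmann, Oertel and Weismantel [4] gave an approximate version. For a solvable equation $\sum_i a_ix_i=b$ with positive coefficients, some $k$-sparse nonnegative integer vector misses $b$ by at most $2^{1-k}\min_i a_i$, which is tight within a factor of two. That error is two-sided and there is no objective, whereas a file must be delivered in full and its cost is separate from its size. We use the same pigeonhole exchange and add a divisible item that absorbs the errors. This gives the exact constant in our problem for every support size.

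Over multi-rate channels, file transfer is a variant of the renewal decision problem of Derman, Lieberman and Ross [5]. The closest result is due to Jiang and Zhao [6], who charge the last item in full. They show that one item type is within a factor of two of optimal. Their block strategies achieve a factor $1+\epsilon$ with $O(N/\epsilon)$ switches in expectation, where $N$ is the number of types. We remove the factor $N$, enforce the budget on every sample path, and prove that the resulting order is optimal. Work on limited adaptivity in stochastic knapsack [7] restricts the number of observations, which is a different resource.

Our multi-rate proof smooths the value functions of a switching problem. This idea comes from Barles and Jakobsen [8], who used it for controlled diffusions and obtained an error of order $d^{1/3}$, with a constant depending on the regularity of the data. Our value functions can be discontinuous, and we need universal constants. We therefore smooth with an exponential perturbation, a device used by Kalai and Vempala [9] to make online decisions change rarely.

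### 1.3 Our Contributions

*Theoretical Analysis of Switch Budgets.*

- For Bernoulli channels, the worst-case relative loss with $s$ switches is exactly $1/(2^{s+1}-1)$ (Theorem 3.3).
- For multi-rate channels, it lies between $1/(192(s+1))$ and $49/(s+1)$ (Theorem 4.6). This determines the order but not the constant.

*Practical Considerations.*

- The worst-case overhead of a switching delay is logarithmic in the transfer time for Bernoulli channels, and grows as its square root for multi-rate channels (Theorem 5.1).
- The one-switch heuristic of [1] can lose a factor approaching $2$, whereas the best one-switch policy loses at most $4/3$.

*Extension to Markovian Channels.*

- With correlated slots, the loss is unbounded for every $s$ (Proposition 6.1).

Section 2 sets up the model. Sections 3 and 4 treat Bernoulli and multi-rate channels, respectively. Section 5 covers the practical consequences, and Section 6 turns to Markovian channels.

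## 2 Model Description

### 2.1 The OSA Model

Time is measured in slots, so that $\Delta=1$ in the notation of [1]. In each slot, channel $i\in\mathcal N=\{1,\dots,N\}$ offers a finite random rate $X_i\ge0$, with $p_i\triangleq P(X_i>0)>0$. The rates have known distributions, are i.i.d. over slots and are independent across channels. We call these *multi-rate* channels. The *Bernoulli* channels of [1] are the case $X_i\in\{0,r_i\}$.

The SU has a file of size $F>0$ and picks one channel before each slot. If it picks $i$ with $x>0$ bits left, then $(x-X_i)^+$ bits are left afterwards, and the time spent is $\min\{1,x/X_i\}$, where $x/0=\infty$. As in [1], only the used part of the last slot is charged. The mean time spent in the slot is

$$g_i(x)\triangleq \mathbb E[\min\{1,x/X_i\}].$$

For $x>0$, the function $g_i(x)$ is nondecreasing, $g_i(x)/x$ is nonincreasing, and $g_i(x)\ge P(X_i\le x)$. **Every function of the remaining file size is taken to be zero for $x\le0$.** We write $x\wedge y=\min\{x,y\}$.

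### 2.2 Policies with Limited Switching

A policy $\pi$ may be randomized and may depend on all past observations. Its transfer time is $T(\pi,F)$. A *switch* occurs when consecutive slots use different channels, so the first channel is free. We define:

- $f_i(F)$, the expected transfer time of the static policy on channel $i$;
- $T^*(F)$, the minimum expected transfer time over all policies;
- $T_s(F)$, the minimum over policies that almost surely make at most $s$ switches;
- $J_d(F)$, the minimum of $\mathbb E[T(\pi,F)+d\cdot(\text{number of switches})]$, for $d>0$.

For some $\eta>0$ we have $P(X_i\ge\eta)\ge\eta$ for all $i$, so every policy uses at most $\lceil F/\eta\rceil/\eta$ slots in expectation. The four functions are nondecreasing, since a policy for a larger file can be run on a smaller one.

Each minimization is a Markov decision problem with finitely many actions and nonnegative costs, once the current channel and unused budget are added to the state where needed. Its value is therefore Borel and is attained by a deterministic stationary policy [10, Chapter 9].

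Our objects of study are the worst-case relative losses

$$\beta_s\triangleq\sup_{\text{Bernoulli}}\frac{T_s(F)}{T^*(F)}-1,\qquad \varepsilon_s\triangleq\sup_{\text{multi-rate}}\frac{T_s(F)}{T^*(F)}-1,$$

where the suprema run over $N$, the channel distributions and $F$.

For a Borel function $W$ bounded on $(0,F]$, let $L_iW(x)\triangleq W(x)-\mathbb E[W(x-X_i)]$. Suppose that a policy uses channel $i_k$ with $x_k$ bits left in slot $k$. Conditioning on the past and telescoping give

$$\mathbb E[T(\pi,F)]=\mathbb E\sum_k g_{i_k}(x_k),\qquad W(F)=\mathbb E\sum_kL_{i_k}W(x_k).\tag{1}$$

In particular, for $K\ge0$,

$$L_iW\le Kg_i\ \text{ on }(0,F]\text{ for all }i\quad\Longrightarrow\quad W(F)\le K\,T^*(F).\tag{2}$$

## 3 Switching over Bernoulli Channels

### 3.1 Sparse Covering Formulation

We regard each successful transmission as an item whose size is the data carried and whose cost is the expected time taken. The following deterministic lemma replaces any collection of items by copies of a few of them.

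**Lemma 3.1.** *Let items $1,\dots,n$ have sizes $a_k>0$ and costs $c_k>0$. For every integer $m\ge1$, there is a nonnegative integer vector $\mathbf x$ with at most $m$ nonzero entries such that*

$$\sum_ka_kx_k\ge\sum_ka_k,\qquad \sum_kc_kx_k\le\frac{2^m}{2^m-1}\sum_kc_k.$$

*Proof.* Scale the costs so that $\sum_kc_k=1-2^{-m}$. We must reach a cost of at most $1$. Call an item *small* if its cost is at most $2^{-m}$, and *large* otherwise.

A *bundle* is a positive whole number of copies of one large item. The *filler* is a nonnegative real number of copies of a fixed small item maximizing $a_k/c_k$. If there are no small items, the filler is empty throughout.

Initially, each large item is one bundle, and the small items are replaced by filler of the same total cost. This does not decrease the total size. Let $\ell$ be the number of bundles, $R$ the cost of the filler, and $C$ the total cost. We will decrease $\ell$ without decreasing the total size, while maintaining at least one of the following conditions:

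- **(A)** $C\le1-2^{-m}$;
- **(B)** $R=0$ and $C\le1-2^{-m}+2^{-\max\{\ell,m\}}$.

Condition (A) holds at the start.

*Stopping.* If (A) holds with $\ell\le m-1$, round the filler up to a whole number of copies. This adds at most $2^{-m}$ to the cost, and we are done. If (B) holds with $\ell\le m$, we are done without rounding.

*Exchange.* Otherwise, (A) holds with $\ell\ge m$, or (B) holds with $\ell\ge m+1$. In both cases $C\le1-2^{-\ell}$. Among the $2^\ell$ sets of bundles, two have costs within $C/(2^\ell-1)\le2^{-\ell}$ of each other. Removing their intersection gives disjoint sets $P,Q$, not both empty, with

$$0\le\delta\triangleq\mathrm{cost}(P)-\mathrm{cost}(Q)\le2^{-\ell}.$$

Every bundle costs more than $2^{-m}\ge\delta$, so both sets are nonempty. Consider two moves:

1. Double the bundles in $P$, delete those in $Q$, and remove filler of cost $R\wedge\delta$.
2. Double the bundles in $Q$, delete those in $P$, and add filler of cost $R\wedge\delta$.

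They change the total size by opposite amounts, so we can choose one that does not decrease it. The new number of bundles satisfies $\ell'\le\ell-1$. The cost changes by $\pm(\delta-R)^+$, and it can increase only if the filler is empty after the move.

Suppose (A) held. If the cost did not increase, (A) still holds. If it did, the new cost is at most $1-2^{-m}+2^{-\ell}$ and $\max\{\ell',m\}\le\ell$, so (B) holds.

Suppose instead that (B) held with $\ell\ge m+1$. The filler stays empty, the new cost is at most $1-2^{-m}+2^{-(\ell-1)}$, and $\max\{\ell',m\}\le\ell-1$. Hence (B) holds again.

Since $\ell$ decreases at every exchange, the procedure stops. ∎

### 3.2 Performance Analysis

The lower bounds come from channels on which one success nearly finishes the file, leaving a much smaller piece that suits the next channel.

**Lemma 3.2.** *Let $m\ge1$, let $e_1,\dots,e_m\ge0$, and put $C=2^m+\sum_{k=1}^m2^{k-1}e_k$. There are $m+1$ Bernoulli channels and a file size $F$ with $T^*(F)\le C$ and the following property. For each policy $\pi$ there is a random variable $Y$ with $\mathbb E[T(\pi,F)]\ge\mathbb E[Y]-1$ such that, almost surely, either*

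1. *$\pi$ makes at least $m$ switches and $Y\ge C$, or*
2. *for some $k\le m$, $\pi$ makes at least $k-1$ switches and $Y\ge C+e_k$.*

*Proof.* Put $c_{m+1}=1$ and $c_k=e_k+\sum_{l>k}c_l$ for $k\le m$. Then $c_k\ge1$ and $\sum_kc_k=C$. With $M=C+e_1$, let

$$p_k=1/c_k,\qquad r_k=M^{m+1-k},\qquad F=\sum_{k=1}^{m+1}r_k.$$

One success on each channel delivers the file, so $T^*(F)\le C$.

Let $n_k$ count the successes of $\pi$ on channel $k$, and let $Y=\sum_kc_kn_k$. Since $\mathbb E[n_k]$ is $p_k$ times the expected number of slots on channel $k$, $\mathbb E[Y]$ is the expected total number of slots. It exceeds the expected transfer time by at most $1$.

If $n_1=\dots=n_m=1$, then $n_{m+1}\ge1$ and case 1 holds. Otherwise, let $k\le m$ be the first index with $n_k\ne1$.

- If $n_k\ge2$, at least $k$ channels were used and $Y\ge\sum_{l<k}c_l+2c_k=C+e_k$. This is case 2.
- If $n_k=0$, the channels $l>k$ carried at least $r_k$ bits, which takes at least $M$ successes. Then $Y\ge C+e_1$, which is case 2 with index $1$. ∎

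**Theorem 3.3.** *For Bernoulli channels, every $F>0$ and every $s\ge0$,*

$$T_s(F)\le\Big(1+\frac1{2^{s+1}-1}\Big)T^*(F).$$

*The constant is the best possible, already for $N=s+2$. That is, $\beta_s=1/(2^{s+1}-1)$.*

*Proof.* Each success on channel $i$ is preceded by a wait of mean $(1-p_i)/p_i$. Hence, as in [1, Proposition 3.1],

$$f_i(x)=\Big\lceil\frac x{r_i}\Big\rceil\frac{1-p_i}{p_i}+\frac x{r_i}.$$

In particular, $f_i(lx)\le lf_i(x)$ for every integer $l\ge0$.

Take a deterministic stationary optimal policy. A failure does not change its state, so its successes occur on a fixed sequence of channels $i_1,\dots,i_n$, and the last one carries some $z\in(0,r_{i_n}]$ bits. Define the items

$$(a_k,c_k)=(r_{i_k},1/p_{i_k})\ \text{ for }k<n,\qquad(a_n,c_n)=(z,f_{i_n}(z)).$$

Then $\sum_ka_k=F$ and $\sum_kc_k=T^*(F)$. Let $\mathbf x$ be given by Lemma 3.1 with $m=s+1$.

For each $k<n$ with $x_k>0$ in turn, stay on channel $i_k$ until $x_k$ successes have occurred, stopping if the file is finished. At most $x_nz$ bits remain, and we send them on channel $i_n$. This policy makes at most $s$ switches. Its expected time is at most

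$$\sum_{k<n}\frac{x_k}{p_{i_k}}+f_{i_n}(x_nz)\le\sum_kc_kx_k\le\frac{2^{s+1}}{2^{s+1}-1}T^*(F).$$

For tightness, apply Lemma 3.2 with $m=s+1$ and all $e_k$ equal to $\lambda$. Case 1 cannot occur, so

$$\frac{T_s(F)}{T^*(F)}\ge\frac{C+\lambda-1}{C}=1+\frac{\lambda-1}{2^m+(2^m-1)\lambda}.$$

Letting $\lambda\to\infty$ completes the proof. ∎

Each additional switch thus more than halves the worst-case loss. Six switches bring the SU within $1\%$ of the dynamic optimum in every Bernoulli system.

| Switches $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Worst-case loss | 100% | 33.3% | 14.3% | 6.7% | 3.2% | 1.6% | 0.8% |

## 4 Switching over Multi-Rate Channels

With random rates, the optimal policy no longer corresponds to a fixed collection of items, so we work with value functions instead. We begin with static policies, which provide the base of an induction on the budget.

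### 4.1 Static Optimal Policy

Let $Z>0$ be a random file size with finite mean, independent of the channels. Define the effective rate

$$R_i(Z)\triangleq\frac{\mathbb E[X_i\wedge Z]}{\mathbb E[g_i(Z)]}.$$

**Lemma 4.1.** *For all $x>0$, we have $\mathbb E[X_i\wedge Z\wedge x]\le R_i(Z)\,g_i(x)$.*

*Proof.* Let $h(y)=\mathbb E[y\wedge Z]$. For $y>0$ put $w(y)=h(y)/y$ and $\psi(y)=h(y\wedge x)/h(y)$, and set $w(0)=\psi(0)=1$. Then $\psi$ is nonincreasing and $\mathbb E[w(X_i)]=\mathbb E[g_i(Z)]$.

Under the law of $X_i$ reweighted by $w$, the variables $X_i$ and $\psi(X_i)$ have nonpositive covariance. Therefore

$$\mathbb E[X_iw(X_i)\psi(X_i)]\le R_i(Z)\,\mathbb E[w(X_i)\psi(X_i)].$$

The left side equals $\mathbb E[X_i\wedge Z\wedge x]$, and $w(y)\psi(y)\le\min\{1,x/y\}$. ∎

The next bound is the analogue of [6, Lemma 1] for a partially charged last slot.

**Proposition 4.2.** *For multi-rate channels, $T_0(F)\le2T^*(F)$.*

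*Proof.* Take $Z=F$, and let $j$ maximize $R_j(F)$. Lemma 4.1 and (2), with $W(x)=x^+$, give $F\le R_j(F)T^*(F)$.

Let $\nu$ be the number of slots used by the static policy on $j$. The rates in these slots, truncated at $F$, sum to at most $2F$. Wald's identity gives $\mathbb E[\nu]\,\mathbb E[X_j\wedge F]\le2F$. By (1),

$$f_j(F)\le g_j(F)\,\mathbb E[\nu]\le 2F/R_j(F)\le 2T^*(F).\qquad∎$$

### 4.2 Perturbing the File Size

Implication (2) requires one function that works for all channels. The switching problem supplies a different function for each channel. The next lemma shows that this is enough if the functions are close together and a small random piece of the file is set aside.

**Lemma 4.3.** *For every $t>0$, there are a random variable $Z\ge0$ and a channel $j$ with $\mathbb E[f_j(Z)]\le t$ such that the following holds. If bounded Borel functions $W,W_1,\dots,W_N$ on $(0,F]$ satisfy*

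$$L_iW_i\le g_i\quad\text{and}\quad0\le W-W_i\le\kappa\qquad\text{on }(0,F]\text{ for all }i,\tag{3}$$

*then $\mathbb E[W(F-Z)]\le(1+\kappa/t)\,T^*(F)$.*

*Proof.* Write $SW(x)=\mathbb E[W(x-Z)]$, with $Z$ independent of the channels. We will choose $Z$ so that every Borel $D$ with $0\le D\le\kappa$ on $(0,F]$ satisfies

$$L_iSD\le(\kappa/t)\,g_i\quad\text{on }(0,F]\text{ for all }i.\tag{4}$$

This suffices. The operators $S$ and $L_i$ commute and $Sg_i\le g_i$, so

$$L_iSW=SL_iW_i+L_iS(W-W_i)\le(1+\kappa/t)g_i,$$

and (2) applies to $SW$. To construct $Z$, let $t_0=\min_i(1-p_i)/p_i$.

*Case $t\le t_0$.* Take $Z=0$ and any $j$. Then $L_iD\le\kappa p_i\le\kappa(1-p_i)/t\le\kappa g_i/t$.

*Case $t>t_0$.* Let $Z$ be exponential with parameter $\theta$, and put $\tau_i(\theta)=\mathbb E[f_i(Z)]$. If a slot does not finish an exponential file, the remainder has the same exponential law. Since $P(Z\le y)=\theta\,\mathbb E[y\wedge Z]$, this gives

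$$\tau_i(\theta)=\frac{\mathbb E[g_i(Z)]}{P(Z\le X_i)}=\frac1{\theta R_i(Z)}.$$

By dominated convergence, $\tau_i$ is continuous, tends to $\infty$ as $\theta\to0$, and tends to $(1-p_i)/p_i$ as $\theta\to\infty$. We can thus choose $\theta$ with $\min_i\tau_i(\theta)=t$. Let $j$ attain the minimum.

For $0<x\le F$ and $y\ge0$, memorylessness gives

$$SD(x)=\mathbb E\big[D(x-Z)\mathbf 1_{\{Z<y\}}\big]+e^{-\theta y}SD(x-y)\le\kappa P(Z<y\wedge x)+SD(x-y).$$

Substituting $y=X_i$, taking expectations and using Lemma 4.1, we get

$$L_iSD(x)\le\kappa\theta\,\mathbb E[X_i\wedge x\wedge Z]\le\frac{\kappa g_i(x)}{\tau_i(\theta)}\le\frac{\kappa g_i(x)}t.$$

This proves (4). ∎

The piece set aside must still be sent. Simply appending it could cost a whole extra slot, because the SU cannot switch in the middle of one. That is too much for short files, and the next lemma avoids it.

**Lemma 4.4.** *Let $\pi$ be a policy for size $x>0$, let $y>0$, and let $j\in\mathcal N$. There is a policy $\pi'$ for size $x+y$ that follows an initial segment of $\pi$, then stays on $j$, and satisfies*

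$$\mathbb E[T(\pi',x+y)]\le\mathbb E[T(\pi,x)]+3f_j(y).$$

*Proof.* Put $v=f_j(y)$, so that $g_j(y)\le v$. Run $\pi$ on a virtual file of size $x$. Before a slot, let $u>0$ be the virtual remainder, so that the real remainder is $u+y$. Let $i$ be the channel that $\pi$ proposes, and set

$$q=P(X_i\ge u),\qquad\omega=g_i(u+y)-g_i(u).$$

If $\omega\le2vq$, follow $\pi$ in this slot. Otherwise, *abandon* $\pi$ and finish on $j$. If the virtual file is completed, send the at most $y$ remaining bits on $j$.

We first bound the cost of abandoning. The difference $\min\{1,(u+y)/X_i\}-\min\{1,u/X_i\}$ vanishes when $X_i<u$. When $X_i\ge u$, it is at most both $y/(u+y)$ and $y/X_i$. Hence $\omega>2vq$ implies

$$2v<\frac y{u+y},\qquad\mathbb E\big[X_i^{-1}\mathbf 1_{\{X_i\ge u\}}\big]>\frac{2vq}y.$$

The first inequality gives $2vu/y<1$. The second then gives

$$g_i(u)\ge1-q+\frac{2vu}y\,q\ge\frac{2vu}y.$$

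Also, $g_j(u+y)\le v(u+y)/y<1/2$. Each remaining slot on $j$ therefore has mean duration at most $v(u+y)/y$ and finishes the file with probability at least $1/2$. It follows that

$$f_j(u+y)\le\frac{2v(u+y)}y\le g_i(u)+2v.$$

In expectation, a followed slot costs at most $g_i(u)+2vq$, abandoning costs at most $g_i(u)+2v$, and finishing after the virtual file costs at most $v$.

By (1), the terms $g_i(u)$ total at most $\mathbb E[T(\pi,x)]$ in expectation. The expected sum of $q$ over the followed slots is the probability $\alpha$ that $\pi$ is never abandoned. The extra cost is thus at most $2v\alpha+2v(1-\alpha)+v\alpha\le3v$. ∎

The policy $\pi'$ makes at most one more switch than $\pi$. Hence, for $b\ge1$ and all $y\ge0$,

$$T_b(F)\le T_{b-1}(F-y)+3f_j(y),\tag{5}$$

$$J_d(F)\le J_d(F-y)+d\,\mathbf 1_{\{y<F\}}+3f_j(y).\tag{6}$$

Here the case $y=0$ is immediate, and for $y\ge F$ we use the static policy on $j$.

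### 4.3 Performance Analysis

For the lower bound, every channel has the same base rate and an occasional burst. The best channel is the one whose burst exactly finishes the file, so it changes in every slot.

**Lemma 4.5.** *Let $n\ge2$ be even. For $j=1,\dots,n$, let $X_j=j$ with probability $q_j=1/(n+j)$, and $X_j=1$ otherwise. Then $T^*(n)\le(3n+1)/4$, and*

$$T_s(n)\ge\frac{3n+1}4+\frac n{256(s+1)}-2,\qquad J_d(n)\ge\frac{3n+1}4+\sqrt{\frac{dn}{128}}-\frac d2-2.$$

*Proof.* Only integer remainders occur. For $0\le x\le n$, define

$$V(x)=\frac1{n+x}\sum_{y=1}^x(n+y)=\frac{x(2n+x+1)}{2(n+x)}.$$

Then $V(n)=(3n+1)/4$ and $3x/4\le V(x)\le x$. For $x\ge1$ we also have $V(x)=1+(1-q_x)V(x-1)$.

Let $G_j(x)=1-L_jV(x)$. Using $q_x-q_j=(j-x)q_xq_j$, we obtain

$$G_j(x)=q_j\big[(j-x)\mu_x+V(x-j)\big],$$

where

$$\mu_x\triangleq q_xV(x-1)=\frac12-\frac{n(n+1)}{2(n+x)(n+x-1)}.$$

We have $0\le\mu_x\le1/2$ for all $x\ge1$, and $\mu_x\ge1/4$ for $x\ge n/2+1$. For $j<x$, the bracket is at least $(x-j)(3/4-1/2)$. For $j\ge x$, it equals $(j-x)\mu_x$. Since $q_j\ge1/(2n)$,

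$$G_j(x)\ge0,\qquad G_x(x)=0,\qquad G_j(x)\ge\frac{|x-j|}{8n}\ \text{ for }x>n/2.\tag{7}$$

By (1), a policy uses $V(n)+\mathbb E\sum_kG_{i_k}(x_k)$ slots in expectation. Choosing channel $x$ at remainder $x$ shows that $T^*(n)\le V(n)$.

Now fix any policy. By a union bound, with probability at least $1/2$ each of the first $n/2$ slots has rate $1$. On this event, these slots start at the remainders $n,n-1,\dots,n/2+1$.

Suppose that they form $b\le n/2$ runs on a constant channel, with lengths $\ell_1,\dots,\ell_b$. The distances from $\ell$ consecutive integers to any fixed point sum to at least $(\ell^2-1)/4$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_kG_{i_k}(x_k)\ge\frac1{32n}\sum_{l=1}^b(\ell_l^2-1)\ge\frac n{128b}-\frac1{64}.$$

For the bound on $T_s$, use $b\le s+1$. For the bound on $J_d$, add the delay $(b-1)d$ and use $n/(128b)+bd\ge2\sqrt{dn/128}$. Off the event, all these terms are nonnegative. Both claims follow because the transfer time is at least the number of slots minus one. ∎

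**Theorem 4.6.** *For multi-rate channels and every $s\ge0$,*

$$\frac1{192(s+1)}\le\varepsilon_s\le\min\Big\{1,\frac{49}{s+1}\Big\}.$$

*The lower bound is approached by channels with at most two rates each.*

*Proof.* The lower bound follows from Lemma 4.5 as $n\to\infty$. Proposition 4.2 gives $\varepsilon_s\le1$.

For $s\ge1$, let $T_{s,i}(x)$ be the optimal expected time with $s$ switches when the SU starts tuned to channel $i$. Leaving $i$ before the first slot counts as a switch. The SU can leave at once, or it can use $i$ for one slot and then continue optimally. Therefore

$$T_s\le T_{s,i}\le T_{s-1},\qquad L_iT_{s,i}\le g_i.$$

Fix integers $0\le a<b$ and average over the budgets:

$$W=\frac1{b-a}\sum_{s=a+1}^bT_{s-1},\qquad W_i=\frac1{b-a}\sum_{s=a+1}^bT_{s,i}.$$

The bounds on the differences telescope. On $(0,F]$,

$$0\le W-W_i\le\frac{T_a-T_b}{b-a}\le\frac{\varepsilon_aT^*(F)}{b-a}\triangleq\kappa,$$

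so (3) holds. For $t>0$, take $Z$ and $j$ from Lemma 4.3. Since $T_{b-1}\le W$, averaging (5) over $y=Z$ yields

$$T_b(F)\le\mathbb E[W(F-Z)]+3t\le T^*(F)+\frac{\varepsilon_aT^*(F)^2}{(b-a)t}+3t.$$

Taking the infimum over $t$ and then the supremum over all systems gives

$$\varepsilon_b^2\le\frac{12\,\varepsilon_a}{b-a}.\tag{8}$$

We now prove $\varepsilon_b\le49/(b+1)$ by induction. Put $n=b+1$. For $n\le49$, the claim follows from $\varepsilon_b\le1$. For $n\ge50$, take $a+1=\lfloor n/2\rfloor$, so that $(a+1)(b-a)\ge(n^2-1)/4$. By (8) and the induction hypothesis,

$$\varepsilon_b^2\le\frac{12\cdot49}{(a+1)(b-a)}\le\frac{48\cdot49}{n^2-1}\le\frac{49^2}{n^2}.\qquad∎$$

In the worst case, a factor $1+\epsilon$ therefore takes $\log_2(1/\epsilon)+O(1)$ switches over Bernoulli channels and $\Theta(1/\epsilon)$ switches over multi-rate channels. The upper bound makes no assumption on the rate distributions, so it covers i.i.d. Rayleigh, Rician and Nakagami block fading.

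## 5 Practical Considerations

### 5.1 File Transfer with Switching Delay

Suppose that each switch adds a delay $d>0$. Define the worst-case overhead

$$H(d,T)\triangleq\sup\{J_d(F)-T^*(F):\ T^*(F)\le T\}.$$

We write $H_{\mathrm B}$ when the supremum runs over Bernoulli systems and file sizes, and $H_{\mathrm M}$ for multi-rate systems.

**Theorem 5.1.** *For $d>0$ and $T\ge\max\{7,\,2+4d\}$,*

$$d\Big\lfloor\log_2\frac T{1+2d}\Big\rfloor-1\ \le\ H_{\mathrm B}(d,T)\ \le\ d\Big\lceil\log_2\Big(1+\frac Td\Big)\Big\rceil,$$

$$\sqrt{\frac{dT}{128}}-\frac d2-2\ \le\ H_{\mathrm M}(d,T)\ \le\ \sqrt{12\,dT}.$$

*The upper bounds hold for all $T>0$.*

*Proof.* *Bernoulli channels.* Take $s+1=\lceil\log_2(1+T/d)\rceil$. Theorem 3.3 gives $T_s(F)\le T^*(F)+d$, and the switches add at most $sd$.

For the lower bound, apply Lemma 3.2 with $m=\lfloor\log_2(T/(1+2d))\rfloor$ and $e_k=(m+1-k)d$. Then

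$$C=2^m+d(2^{m+1}-m-2)\le T.$$

In both cases of that lemma, $Y$ plus the total switching delay is at least $C+md$. Thus $J_d(F)\ge T^*(F)+md-1$.

*Multi-rate channels.* Let $W(x)=J_d(x)+d$ for $x>0$. Let $W_i(x)$ be the optimal cost, including delays, when the SU starts tuned to $i$. Then $J_d\le W_i\le J_d+d$ and $L_iW_i\le g_i$, so (3) holds with $\kappa=d$. By (6) and Lemma 4.3,

$$J_d(F)\le(1+d/t)T^*(F)+3t.$$

The choice $t=\sqrt{dT^*(F)/3}$ gives the upper bound.

For the lower bound, apply Lemma 4.5 with the least even $n\ge T$. Since $T\ge7$, we have $(3n+1)/4\le T$. ∎

### 5.2 Choosing a One-Switch Policy

The heuristic of [1, Section 5.2] sends $\lfloor F/r_{i^*}\rfloor$ full slots of data on the max-throughput channel $i^*$, and uses the static optimal policy for the rest. It makes at most one switch, but it does not attain the guarantee $4/3$ of Theorem 3.3.

To see this, take the two-channel system from the proof of that theorem with $s=0$, and add a channel with availability $1/K$ and rate $K^2$. For large $K$, the new channel has the largest throughput and its rate exceeds $F$. The heuristic then coincides with the static optimal policy.

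The static time of the new channel is at least $K-1$, so $T_0(F)$ is unchanged for large $K$, while $T^*(F)$ cannot increase. The ratio of the heuristic to the dynamic optimum therefore approaches $2$.

## 6 Extension to Markovian Channels

We finally consider the two-state Markovian channels of [1, Section 7]. A busy slot now carries information about later slots, so switching also serves to search for a free channel. No analogue of Theorems 3.3 and 4.6 holds.

**Proposition 6.1.** *Take $N$ independent channels of rate $1$. Each is initially available with probability $1/2$ and changes state with probability $q=2^{-N}$ per slot. For $F=1$,*

$$T^*(F)\le3,\qquad T_s(F)\ge\frac{2^{N-s-1}}{s+1}.$$

*Proof.* The file needs one success, so its expected transfer time is

$$\sum_{k\ge0}P(\text{the first }k\text{ slots fail}).$$

Sensing channels $1,\dots,N$ in turn and then staying on channel $N$ gives $\sum_{k<N}2^{-k}+2^{-N}/q\le3$.

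Now consider a policy with at most $s$ switches, and condition on its internal randomness. Until the first success, it follows a fixed sequence involving at most $s+1$ channels. For $k\ge1$, these are all busy throughout the first $k$ slots with probability at least $2^{-(s+1)}(1-q)^{(s+1)(k-1)}$. The sum over $k$ is at least $2^{-(s+1)}/((s+1)q)$. ∎

## 7 Conclusion and Future Work

We have quantified the range between the static and dynamic optimal policies for file transfer. The worst-case relative loss with $s$ switches is exactly $1/(2^{s+1}-1)$ for Bernoulli channels, is of order $1/(s+1)$ for multi-rate channels, and is unbounded for Markovian channels.

Two questions remain open for multi-rate channels. The constants in Theorem 4.6 are far apart, and we do not know whether $s\,\varepsilon_s$ converges. Our lower bound also uses a number of channels that grows with $s$, so the decay may be faster when $N$ is fixed.
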